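\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{charact}[theorem]{Characterization}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\title{Independence Characterizations by Smooth Irreducible Transformations and their Maximal Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which families of laws can be characterized, and hence tested, through independence of statistics. We consider $m\geq2$ independent variables with positive densities on intervals, transformed into $m$ statistics by a smooth diffeomorphism whose Jacobian matrix cannot be permuted to block triangular form at any point. The laws that make the statistics independent, if there are any, form an exponential family with at most $m+1$ parameters. We determine the structure of the cases attaining this bound. After a change of each variable separately, the transformation is birational and comes from the hyperplane sections of a union of lines and conics. Either it is affine and all laws are normal, or every law is of gamma, beta, generalized inverse Gaussian, Kummer or generalized beta type. A nonlinear Darmois--Skitovich theorem follows: if the bound is attained, $m\geq16$, and all minors of the Jacobian matrix are non-zero at some point, then the normal case holds.
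\end{abstract}

\section{Introduction}

Characterizations of distributions are a rich source of goodness-of-fit tests. Milo\v sevi\'c and Obradovi\'c \cite{MO} turned an independence characterization, that of Fisz for the exponential law, into a Kolmogorov-type test and computed its Bahadur efficiency. For the Pareto and logistic laws they used functional equations instead. Nikitin \cite[Section 9.2]{Nik} lists tests based on independence among the directions for further work. The reach of this method depends on which families can be characterized by independence at all.

The known examples were found one at a time. The classical ones are the Kac--Bernstein and Darmois--Skitovich theorems for the normal law and Lukacs' theorem for the gamma law (see \cite{KLR}). Later came the beta, generalized inverse Gaussian (GIG), Kummer and generalized beta laws (see \cite{KV}, \cite{SU}, \cite{KLPW}). Sasada and Uozumi \cite{SU} derived most examples in two variables from quadrirational Yang--Baxter maps, which Adler, Bobenko and Suris \cite{ABS} had constructed from pairs of conics. Examples in more variables include the Dirichlet law \cite{GH} and models on trees \cite{MW}, \cite{GSW}.

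The closest work is that of Gyotoku \cite{Gy}. He relates independence in two variables to abelian relations of planar webs and recovers the known characterizations in this way. The same planar equation occurs in the study of Samuelson webs by Goldberg and Lychagin \cite{GL}. Our starting point is the same, and our contribution concerns an arbitrary number of variables.

We prescribe neither the statistics nor the laws. We assume that the densities are positive on intervals and that the $m$ statistics form a smooth diffeomorphism which is irreducible in the sense of Section 2. Then the characterized family has at most $m+1$ parameters. When it has exactly $m+1$, we find the form of the statistics and a finite list of possible types of laws. The list does not depend on $m$. Outside the normal case, some set of at most $4\log_2(m+1)$ of the variables and statistics must be functionally dependent.

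The bound and the construction of an algebraic curve adapt arguments of Lie, Poincar\'e, Darboux, Wirtinger and Bol (see \cite{PP}). The classical theory assumes that all minors of the Jacobian matrix are non-zero. Our results show that for large $m$ this would leave only the normal case, so we work without it. The main new steps use the Jacobian in the density equation to break the curve into lines and conics, and use integrability to determine the supports and the laws.

Section 2 contains the bound and Section 3 the classification. In Section 4 we give an example and discuss tests.

\section{Independent Statistics and their Additive Relations}

Let $m\geq2$, let $I_1,\dots,I_{2m}$ be open intervals, and let
\begin{equation*}
\omega=(\omega_1,\dots,\omega_m):\ D=I_1\times\cdots\times I_m\longrightarrow I_{m+1}\times\cdots\times I_{2m}
\end{equation*}
be a $C^\infty$ diffeomorphism with Jacobian determinant $J$. We call $t_i=x_i$, $i\leq m$, the \textit{inputs} and $t_{m+j}=\omega_j(x)$ the \textit{outputs}. Put $\varepsilon_i=1$ for inputs and $\varepsilon_i=-1$ for outputs.

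We call $\omega$ \textit{irreducible} if there is no point at which $r$ of the $d\omega_j$ lie in the span of $r$ of the $dx_i$, with $1\leq r<m$. Then $\omega^{-1}$ is irreducible too, and no two of the $dt_i$ are ever proportional. Some such condition is needed, since the identity map characterizes nothing.

Let $\F(\omega)$ be the set of $m$-tuples of probability densities $f_i$, positive almost everywhere on $I_i$, such that $\omega_1(X),\dots,\omega_m(X)$ are independent when the $X_i$ are independent with densities $f_i$. If $f_{m+j}$ denotes the density of $\omega_j(X)$, this means that
\begin{equation}\label{basic}
\sum_{i=1}^{2m}\varepsilon_i\log f_i(t_i)=\log|J|\quad\text{a.e.}
\end{equation}
An \textit{additive relation} is a collection $\varphi=(\varphi_i)$ of smooth functions such that $\sum_i\varphi_i(t_i)$ is constant. Let $V$ be the space of additive relations, each $\varphi_i$ being taken modulo constants.

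\begin{theorem}\label{bound}
Let $\omega$ be irreducible. Then $\F(\omega)$ is either empty or an exponential family of smooth densities with at most $m+1$ parameters.
\end{theorem}

An orthogonal matrix without zero entries attains the bound, with normal laws having $m$ free means and a common variance. The proof uses two lemmas. The first is a standard regularity argument.

\begin{lemma}\label{reg}
If $\psi_i$ are measurable and finite a.e., $g$ is smooth and $\sum_i\psi_i(t_i)=g$ a.e., then every $\psi_i$ has a smooth version.
\end{lemma}

\pf Fix $i$. Near any point choose coordinates $(t_i,s,w)$ with $\partial t_k/\partial s\neq0$ for all $k\neq i$. Fix $w$ so that the identity holds for almost all $(t_i,s)$ in a small rectangle. If $M$ is large, then for every $t_i$ the set of $s$ with $|\psi_k(t_k)|\leq M$ for all $k\neq i$ has positive measure. Hence $\psi_i$ is locally essentially bounded, and this holds for every $i$.

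Now integrate the identity against a smooth bump function of $s$. In the $k$-th integral take $t_k$ as the variable of integration. Each integral is then seen to be smooth in $t_i$.
\epf

\begin{lemma}\label{jets}
(a) If $\sum_ic_i\,dt_i^2=0$ at a point, then all $c_i$ vanish or none does. In particular these vectors $c$ form a space of dimension at most one.

(b) If $\sum_i\psi_i(t_i)=g$, then $\Psi=(\psi_i'(t_i),\psi_i''(t_i))_{i\leq2m}$ satisfies a linear system $d\Psi=A\Psi+B$. Locally its coefficients are rational expressions in the derivatives of the $t_i$ and of $g$, and $B=0$ for constant $g$.

(c) On a connected open subset of $D$, an additive relation is determined by its first and second derivatives at one point. These relations form a space of dimension at most $m+1$.
\end{lemma}

\pf (a) Write the identity as $\sum_{i\leq m}c_i\,dt_i^2=-\sum_{i>m}c_i\,dt_i^2$. If this quadratic form has rank $r$, each side has $r$ non-zero terms. The differentials occurring on either side span the annihilator of its kernel. Irreducibility gives $r=0$ or $r=m$.

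(b) The cubic forms $dt_i^3$ are linearly independent. Indeed, suppose that $\sum c_i\,dt_i^3=0$ with $c_k\neq0$. Contracting with a vector $v$ such that $dt_k(v)\neq0=dt_l(v)$ for some $l$ contradicts (a). Therefore, after differentiating $\sum\psi_i(t_i)=g$ three times, we can solve for all the $\psi_i'''$.

(c) The first statement follows from (b). The first derivatives satisfy $\sum\varphi_i'\,dt_i=0$, which leaves $m$ dimensions. If they all vanish at the point, then $\sum\varphi_i''\,dt_i^2=0$ there, which leaves at most one more.
\epf

\noindent\textbf{Proof of Theorem \ref{bound}.} Fix $f^0\in\F(\omega)$. By \eqref{basic} and Lemma \ref{reg}, every member is smooth and has the form $f_i\propto f_i^0e^{\varepsilon_i\varphi_i}$ with $\varphi\in V$. Conversely, every $\varphi\in V$ for which the first $m$ of these functions are integrable gives a member. Different $\varphi$ give different members, and the admissible $\varphi$ form a convex set by H\"older's inequality. Finally, $\dim V\leq m+1$.
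\epf

We call an irreducible $\omega$ \textit{maximal} if this convex set has dimension $m+1$.

\section{The Maximal Characterizations}

We first describe the transformations that will occur. Let $C\subset\PP^m$ be a union of distinct real lines and smooth conics, of total degree $2m$ and not contained in a hyperplane. Each component $\Gamma$, of degree $d\in\{1,2\}$, is parametrized by a real vector polynomial $p_\Gamma(z)$ of degree $d$. A general hyperplane meets $C$ in $2m$ points, with parameters $z_1,\dots,z_{2m}$.

Suppose that there are non-zero real polynomials $R_\Gamma$ of degree at most $d+2$ such that, as the hyperplane moves,
\begin{equation}\label{abel}
\sum_{i=1}^{2m}\frac{p_i(z_i)}{R_i(z_i)}\,dz_i=0 .
\end{equation}
Here $p_i$ and $R_i$ belong to the component carrying the $i$-th point. We count $\infty$ as a root of $R_\Gamma$ of multiplicity $d+2-\deg R_\Gamma$. The complex roots of $R_\Gamma$, and the corresponding points of $\Gamma$, are the \textit{poles} of $\Gamma$. Let $\G$ be the bipartite graph joining each component to the points of $\PP^m$ which are its poles. We call $C$ \textit{admissible} if \eqref{abel} holds and $\G$ is connected.

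Suppose further that every conic carries one index $i\leq m$ and one index $i>m$, and that the first $m$ points in general span the hyperplane. The \textit{section map} sends $(z_1,\dots,z_m)$ to $(z_{m+1},\dots,z_{2m})$. It is rational, since each output is the root of a linear equation or the second root of a quadratic one. For two conics in the plane this is the construction of \cite{ABS}.

\begin{theorem}\label{main}
Let $\omega$ be irreducible and maximal. Then there are an admissible curve $C$ and diffeomorphisms $z_i$ of the $I_i$ onto arcs between consecutive real poles which turn $\omega$ into the section map of $C$. This map is birational. In the new variables, all members of $\F(\omega)$ and their output densities have the form
\begin{equation}\label{dens}
f_i(z)\propto\rho_i(z)\exp\Big(\varepsilon_i\int^z\frac{\theta(p_i(y))}{R_i(y)}\,dy\Big),\qquad i=1,\dots,2m,
\end{equation}
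where $\theta$ is a linear form on $\R^{m+1}$ and $\rho_i$ is a fixed product of powers of $|z-e|$, with $e$ running over the finite roots of $R_i$.

Conversely, if the section map of an admissible curve takes a product of such arcs diffeomorphically onto another, then, with $\rho_i$ as in Lemma \ref{base}, it preserves independence for every $\theta$ for which the functions \eqref{dens} are integrable.
\end{theorem}

\begin{theorem}\label{laws}
Let $\omega$ be irreducible and maximal. The variables $z_i$ can be chosen, once for the whole family $\F(\omega)$, so that one of the following holds.

(I) The map is affine and all $2m$ laws are normal.

(II) Each of the $2m$ variables has densities proportional to one of
\begin{center}
\begin{tabular}{lll}
gamma & $z^{a-1}e^{-bz}$, & $z>0$,\\
beta & $z^{a-1}(1-z)^{b-1}$, & $0<z<1$,\\
GIG & $z^{a-1}e^{-bz-c/z}$, & $z>0$,\\
Kummer & $z^{a-1}(1+z)^{b}e^{-cz}$, & $z>0$,\\
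 & $z^{a-1}(1-z)^{b-1}e^{-cz}$, & $0<z<1$,\\
generalized beta & $z^{a-1}\exp\int_0^z\frac{by+c}{q(y)}\,dy$, & $z>0$,
\end{tabular}
\end{center}
where $q$ is a fixed real quadratic with distinct roots outside $[0,\infty)$.
\end{theorem}

When $q$ has real roots, the last density has the usual form $z^{a-1}(1+\alpha z)^{b}(1+\beta z)^{c}$.

\begin{theorem}\label{ds}
Let $\omega$ be irreducible and maximal. In case (II) there is a set of at most $4\log_2(m+1)$ inputs and outputs whose differentials are linearly dependent at every point. In particular, if $m\geq16$ and at some point no minor of the Jacobian matrix vanishes, then case (I) holds.
\end{theorem}

In the proofs $\omega$ is irreducible and maximal, so $\dim V=m+1$. We regard elements of $V$ as linear forms on $V^*$, and hence as hyperplanes of $\PP^m=\PP(V^*)$.

\subsection{The Curve}

Following Poincar\'e, define $P_i(t)\in V^*$ by $\varphi(P_i(t))=\varphi_i'(t)$. Then
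\begin{equation}\label{P}
\sum_{i}P_i(t_i)\,dt_i=0 .
\end{equation}
The count in Lemma \ref{jets}(c) is now exact at every $x\in D$. Hence $P_1,\dots,P_m$ are linearly independent, and so are $P_{m+1},\dots,P_{2m}$. Moreover, there is $H=H(x)\in V$, unique up to a factor and locally smooth in $x$, such that
\begin{equation*}
H(P_i)=0,\qquad H(P_i')\neq0,\qquad i=1,\dots,2m .
\end{equation*}
Thus the arcs $t\mapsto[P_i(t)]$ are immersed and cross $H(x)$ transversally.

The $2m$ points $[P_i]$ are distinct. Otherwise \eqref{P} would give a column of the Jacobian matrix with a single non-zero entry, contrary to irreducibility. Differentiating $H(P_i)=0$ we obtain
\begin{equation}\label{dH}
dH(P_i)=-H(P_i')\,dt_i .
\end{equation}
So $x\mapsto[H(x)]$ is a local diffeomorphism into the space of hyperplanes. The next proof is Darboux's argument for the converse of Abel's theorem.

\begin{lemma}\label{alg}
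The Zariski closure $C$ of the arcs is a curve of degree $2m$. For each $\varphi\in V$, the $d\varphi_i$ are the restrictions to the arcs of one rational differential on $C$.
\end{lemma}

\pf Fix $x_0$ and an affine chart containing its $2m$ points. Let $\eta=0$ be the equation of $H(x_0)$, and let $\xi$ be an affine function separating these points. Consider the hyperplanes $\eta=b+a\xi$ for small $a,b$, and put $\xi_i=\xi([P_i])$. Then $\partial_at_i=\xi_i\,\partial_bt_i$ and $\partial_bt_i\neq0$.

For $\varphi\in V$ let $c_i=\partial_b\varphi_i(t_i)$ and $s_k=\sum_ic_i\xi_i^k$. The form
\begin{equation*}
\sum_i\xi_i^k\,d\varphi_i=s_k\,db+s_{k+1}\,da
\end{equation*}
is closed, so $\partial_bs_{k+1}=\partial_as_k$. Since $s_0=0$, we get $\partial_b^ks_k=0$. From now on $a=0$, and each $s_k$ is a polynomial in $b$.

First choose $\varphi$ with all $c_i\neq0$. The coefficients of
\begin{equation*}
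M(Z,b)=\prod_i(Z-\xi_i)=Z^{2m}+\sum_{l<2m}\mu_lZ^l
\end{equation*}
satisfy $s_{k+2m}+\sum_l\mu_ls_{k+l}=0$ for $0\leq k<2m$. This system has determinant $\prod c_i\prod_{i<j}(\xi_i-\xi_j)^2\neq0$. Hence the $\mu_l$ are rational in $b$ and regular at $0$, and $M(\xi,\eta)=0$ on the arcs near the given points. As $x_0$ is arbitrary and $\xi$ is general, every arc is analytic and lies on an irreducible algebraic curve.

Now take $x_0$, the chart and $\xi$ general. Then $\xi$ takes $\deg C$ distinct values on $C\cap H(x_0)$, all of them roots of $M(\cdot,0)$. So $\deg C=2m$.

Finally, for any $\varphi$ we have $\sum_ic_i/(Z-\xi_i)=N(Z,b)/M(Z,b)$, where the coefficients of $N$ are polynomials in the $s_k$ and $\mu_l$. Therefore $d\varphi_i=(N/\partial_ZM)(\xi,\eta)\,d\eta$ for every $i$. This holds near any $x_0$ and propagates along the arcs by analyticity.
\epf

By B\'ezout's theorem, each $H(x)$ meets $C$ only at the points $[P_i]$, and these are smooth points of $C$. Every component is real, and a component of degree $d$ carries $d$ of the points.

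\subsection{The Components}

We use two classical facts about an irreducible complex projective curve $\Gamma$ of degree at least two. First, its tangent hyperplanes form an irreducible hypersurface $\Gamma^\vee$, which is not a hyperplane and which determines $\Gamma$. A general one of them is tangent at one point only, and simply so (biduality, \cite[Chapter 1]{GKZ}). Second, moving a general hyperplane along closed paths produces every permutation of its intersection points with $\Gamma$ \cite[Chapter III]{ACGH}.

\begin{lemma}\label{comp}
Every component of $C$ is a line, or a conic carrying one input and one output.
\end{lemma}

\pf It suffices to show that no component $\Gamma$ carries two inputs or two outputs. By symmetry, suppose that it carries $P_1$ and $P_2$.

Near a general point replace $t_i$ by $\xi_i=\xi([P_i])$, for a general affine function $\xi$. This changes $\log|J|$ by a sum of functions of single variables. So \eqref{basic} gives
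\begin{equation}\label{logJ}
\sum_i\psi_i(\xi_i)=\log J+\mathrm{const},\qquad
J=\frac{d\xi_{m+1}\wedge\cdots\wedge d\xi_{2m}}{d\xi_1\wedge\cdots\wedge d\xi_m}.
\end{equation}
The $\xi_i$ and $J$ are algebraic functions of $H$, and so are the coefficients of the system in Lemma \ref{jets}(b). Hence the $\psi_i$, as functions of $H$, are analytic and continue along every complex path avoiding a certain proper algebraic subset. Both \eqref{logJ} and $d\psi_i\wedge d\xi_i=0$ persist.

By the two facts above, we can continue to a neighbourhood of a general point of $\Gamma^\vee$ in such a way that $P_1$ and $P_2$ are the points which merge. The other intersections with $C$ are transversal there. Take coordinates $(s,y)$ on the double cover of this neighbourhood, where $s^2=0$ is a local equation of $\Gamma^\vee$. All $\xi_i$ are holomorphic in $(s,y)$.

The substitution $s\mapsto-s$ exchanges $\xi_1$ and $\xi_2$ and fixes the other $\xi_i$. So $J$ is odd in $s$, and for general $y_0$ the function $\log|J(s,y_0)|$ is unbounded as $s\downarrow0$.

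On the other hand, no $\xi_i$ is constant on $s=0$, because the tangent hyperplanes of $\Gamma$ have no common point. We may thus assume $\partial_y\xi_i(0,y_0)\neq0$ for all $i$. The $\psi_i$ are single-valued on the part $\operatorname{Re}s>0$ of a small polydisc about $(0,y_0)$. Start at $(s,y_0)$ with small $s>0$, and move within the level set of $\xi_i$, keeping $s$ real and increasing it to a fixed small $\delta$. Along this path $\psi_i$ is constant, and the end points stay in a compact subset of its domain. So every $\psi_i(s,y_0)$ is bounded as $s\downarrow0$. This contradicts \eqref{logJ}.
\epf

\subsection{The Poles}

Choose real parametrizations $p_\Gamma$. They give local diffeomorphisms $z_i:I_i\to\R\PP^1$. By Lemma \ref{alg}, each $\varphi\in V$ is given on $\Gamma$ by the differential $\varphi(p_\Gamma(z))\,r_\Gamma(z)\,dz$, with a rational function $r_\Gamma$ not depending on $\varphi$.

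For the moment, the poles of $\Gamma$ mean the poles of these differentials, and $\G$ is the corresponding graph. We choose $z$ so that $\infty$ is not a pole and lies on no other component. Since the $\varphi_i$ are smooth, \textit{no hyperplane $H(x)$ contains a pole}.

The residue condition below is Rosenlicht's description of regular differentials on a singular curve (see \cite{Se}).

\begin{lemma}\label{res}
A collection $\alpha=(\alpha_\Gamma)$ of rational differentials belongs to $V\otimes\mathbb C$ if and only if
\begin{equation}\label{ros}
\sum_{\Gamma\ni E}\Res_E(g\,\alpha_\Gamma)=0
\end{equation}
for every point $E\in C$ and every polynomial $g$ in affine coordinates centred at $E$.
\end{lemma}

\pf The collections with $\sum_i\alpha(z_i)=0$ give complex additive relations on small open sets. By Lemma \ref{jets}(c) they are exactly the elements of $V\otimes\mathbb C$.

When $H$ moves in the direction $G\in V$, the parameter $z_i$ has velocity $-G(p_i(z_i))/H(p_i'(z_i))$. By the residue theorem, the value of $\sum_i\alpha(z_i)$ on this direction is
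\begin{equation*}
\sum_E\ \sum_{\Gamma\ni E}\Res_E\Big(\frac GH\,\alpha_\Gamma\Big),
\end{equation*}
where $E$ runs over the poles of $\alpha$. The term belonging to $E$ is rational in $H$, homogeneous of degree $-1$, and regular off $H(E)=0$. Thus the sum vanishes identically if and only if each term does.

Taking $G/H=1/(1-\xi)$, with $\xi$ affine and $\xi(E)=0$, gives \eqref{ros} for all powers $\xi^k$. These span the polynomials. Conversely, $G/H$ agrees with a polynomial to any prescribed order at $E$.
\epf

Consider a closed chain of distinct components joined at distinct points. Put $d\log\frac{z-e}{z-e'}$ on each of them, where $e$ and $e'$ are the points of entry and exit, and put zero on the other components. This \textit{cycle form} satisfies \eqref{ros}.

\begin{lemma}\label{poles}
The curve $C$ is admissible, with $R_\Gamma=1/r_\Gamma$. Every pole lies on at least two components, and every common point of two components is a pole of both. The graph $\G$ has at most $m+1$ independent cycles.
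\end{lemma}

\pf We first find $\beta\in V\otimes\mathbb C$ such that $\beta_\Gamma$ has no zeros on a given $\Gamma$.

Suppose that some $\alpha\in V$ has a pole of order $k\geq2$ on $\Gamma$, at $E=[p_\Gamma(e)]$. Take an affine function $\xi$ with a simple zero at $E$ on $\Gamma$. On each component through $E$ let $\beta$ be the principal part of $\xi^{k-2}\alpha$ at $E$ without its residue term, and let $\beta=0$ elsewhere. Then
\begin{equation*}
\sum\Res_E(g\beta)=\sum\Res_E\big((g-g(E))\xi^{k-2}\alpha\big)=0,
\end{equation*}
and $\beta_\Gamma$ is a non-zero multiple of $dz/(z-e)^2$.

Suppose instead that all poles on $\Gamma$ are simple, and take $\alpha\in V$ with $\alpha_\Gamma\neq0$. Its residues are weights on the edges of $\G$ with sum zero at every vertex, and they do not all vanish at $\Gamma$. So $\Gamma$ lies on a cycle, and we take the cycle form as $\beta$.

Since $\beta_\Gamma=\beta(p_\Gamma)r_\Gamma\,dz$ has no zeros, neither has $p_\Gamma r_\Gamma\,dz$, even at infinity. Hence $1/r_\Gamma$ is a polynomial of degree $d+2$. So \eqref{P} becomes \eqref{abel}, and the two meanings of ``pole'' agree.

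If $\G$ were disconnected, we could keep the differential $H(x)$ on one connected part and replace it by zero on the rest. By Lemma \ref{res} the result is an additive relation. Its first derivatives vanish at $x$, and its second derivatives contradict Lemma \ref{jets}(a).

A pole of order $k$ lying on only one component violates \eqref{ros} with $g=\xi^{k-1}$. If $E$ lies on $\Gamma$ and on another component but is not a pole of $\Gamma$, then connectedness gives a closed chain entering $\Gamma$ at $E$. Its cycle form has a pole there, a contradiction. Finally, independent cycles give linearly independent cycle forms.
\epf

\subsection{The Densities}

For any $e,e'$ and any component $\Gamma$, factoring the polynomial $H(p_\Gamma(z))$ gives
\begin{equation}\label{ratio}
\frac{H(p_\Gamma(e))}{H(p_\Gamma(e'))}=\prod_{i\text{ on }\Gamma}\frac{e-z_i}{e'-z_i}.
\end{equation}

\begin{lemma}\label{base}
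For the section map of any admissible curve, equation \eqref{basic} has a solution $\rho_i(z)=\mathrm{const}\cdot\prod_e|z-e|^{\gamma_{i,e}}$, where $e$ runs over the finite roots of $R_i$. The measure $\rho_i(z)|dz|$ is smooth and positive on $\R\PP^1$ away from the poles.
\end{lemma}

\pf We may take all poles finite. Apply the form $H(x)$ to \eqref{abel} and differentiate at a general point $x$. This gives $\sum c_i\,dz_i^2=0$ with $c_i=H(p_i'(z_i))/R_i(z_i)$. Comparing the determinants of the input part and the output part, we get
\begin{equation*}
2\log|J|=\sum_i\varepsilon_i\log|H(p_i'(z_i))|-\sum_i\varepsilon_i\log|R_i(z_i)| .
\end{equation*}
A quadratic has opposite derivatives at its two roots, so the conics cancel in the first sum. On a line choose a pole $e$ and write $H(p_i')=H(p_i(e))/(e-z_i)$.

There are equally many input lines and output lines. The factors $H(p_i(e))$ therefore combine into ratios of values of $H$ at two poles. Using \eqref{ratio} along paths in $\G$, we write each such ratio as a constant times a product of factors $(e-z_k)/(e'-z_k)$. This gives the $\rho_i$. For each $i$ the exponents add up to $-2$, which is the condition for smoothness and positivity at infinity.
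\epf

Two solutions of \eqref{basic} differ by an additive relation, so \eqref{dens} follows. For the rest of the section we fix a member of $\F(\omega)$ whose $\theta$ vanishes at no pole. This is possible by maximality.

\subsection{The Supports}

\begin{lemma}\label{ends}
Every component has a real pole, and each $z_i$ maps $I_i$ bijectively onto a connected component of $\R\PP^1$ minus the poles.
\end{lemma}

\pf The lift of $z_i$ to the universal cover of $\R\PP^1$ is strictly monotone and avoids the poles. We claim that a finite limit at an end of $I_i$ must be a pole. The lemma follows from this. Indeed, without real poles the lift would be unbounded in both directions. By \eqref{dens} the masses of successive turns would then form a two-sided geometric progression, which is not summable.

To prove the claim, suppose by symmetry that $z_1\to z^*$ at an end of $I_1$, where $z^*$ is not a pole. Keep $z'=(z_2,\dots,z_m)$ fixed, in a small open set of general attainable values. The outputs are rational functions of the inputs. So each is analytic near $(z^*,z')$, and either avoids the poles there or equals
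\begin{equation*}
e+(z_1-z^*)^a\,u(z_1,z'),\qquad a\geq1,\quad u\neq0,
\end{equation*}
for a pole $e$. We choose the parametrizations so that all limits are finite. Let $Q_j$ be the limit of $p_{m+j}(z_{m+j})$. There are three cases.

\textit{Some output tends to a multiple pole.} This pole is then an end of its range. By \eqref{dens}, the choice of $\theta$ and integrability, its density decays there faster than any power. The other output densities and $J$ grow at most like powers of $|z_1-z^*|^{-1}$. But the product of the input densities has a positive limit, contrary to \eqref{basic}.

\textit{Some outputs tend to poles, and all these poles are simple.} The residue of \eqref{abel} along $z_1=z^*$ is a non-trivial linear relation among the $Q_j$. So their span has dimension at most $m-1$. The coefficient of $dz_k$ in \eqref{abel}, for $2\leq k\leq m$, shows in the limit that $p_k(z_k)$ lies in this span. These $m-1$ vectors are independent, so their span contains all the $Q_j$, and in particular a pole. Then $H(x)$ contains a pole, which is impossible.

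\textit{No output tends to a pole.} Since $\omega$ is a homeomorphism, for each $z'$ some output tends to an end of its interval. There are finitely many ends, so by analyticity some point $[Q_j]$ does not depend on $z'$.

Let $H^*(z')$ be the limiting hyperplane. By \eqref{ratio} and the connectedness of $\G$, if it contained one pole it would contain all poles, and then the whole of $C$. Since $C$ spans $\PP^m$, it contains no pole and hence no component. It thus determines $z'$ up to finitely many choices, and the $H^*(z')$ form a family of dimension $m-1$.

All these hyperplanes pass through $[p_1(z^*)]$ and $[Q_j]$, so the two points coincide. If they are taken on different components, they are poles by Lemma \ref{poles}. If they are taken on the same conic, all $H^*(z')$ contain a fixed tangent line, and the dimension of the family is at most $m-2$. Both alternatives are impossible.
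\epf

\subsection{Proofs of the Theorems}

\noindent\textbf{Proof of Theorem \ref{main}.} The direct part follows from Lemmas \ref{alg}--\ref{ends}. The inverse map is rational because the outputs also span $H(x)$. For the converse, Lemma \ref{base} and \eqref{abel} show that the functions \eqref{dens} satisfy \eqref{basic} up to a constant.
\epf

\noindent\textbf{Proof of Theorem \ref{laws}.} We use \eqref{dens} and Lemma \ref{ends}, moving the roots of $R_\Gamma$ by real M\"obius maps.

Consider first a conic. If it has only one real pole, this pole has multiplicity $2$ or $4$. Put it at infinity. The support is then $\R$, and $\log f(z)$ is asymptotic at both ends to $cz$ or to $cz^3$, with $c\neq0$. This is not integrable.

If the conic has a triple and a simple pole, put the triple one at infinity. Both the input arc and the output arc are unbounded. The two log-densities are asymptotic to $cz^2$ and $-cz^2$ with $c\neq0$, so one density is not integrable.

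Hence a conic has at least two real poles and none of order above two. The multiplicities $(2,2)$ give the GIG law. The multiplicities $(2,1,1)$ give the two Kummer forms, according to whether the double pole is an end of the arc. Four simple poles give the generalized beta law.

Now consider a line, and suppose that it has a non-real pole $E$. Another component passes through $E$, and hence through $\bar E$. It must be a conic whose plane contains the line, so the three points on these two components are collinear. Say the line carries an input, and fix the other inputs. The point on the line runs over the whole real projective line except one point. Projecting from the input point of the conic, we see that the output covers the real conic except one point. This is impossible, since it avoids two real poles.

So a line has only real poles. The multiplicities $(1,1,1)$, $(2,1)$ and $(3)$ give the beta, gamma and normal laws. If no line has a triple pole, we are in case (II).

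Suppose that $E$ is a triple pole. The components with a triple pole at $E$ are lines; let $S$ be the set of their indices. Condition \eqref{ros}, with $\alpha=\theta$ and $g=\xi^2$, gives
\begin{equation*}
\sum_{i\in S}a_i\,G(P_i)^2=0\quad\text{for all }G\in V\text{ with }G(E)=0,
\end{equation*}
where $a_i\neq0$. Since $H(x)$ vanishes at the $P_i$ but not at $E$, the identity holds for all $G\in V$. By \eqref{dH} it is a relation among the $dt_i^2$ with support $S$, and Lemma \ref{jets}(a) shows that $S$ contains every index.

We may now take $p_i(z)=zE+\tau_i$ for all $i$. Then $z_i=-H(\tau_i)/H(E)$, so the outputs are affine functions of the inputs. This is case (I).
\epf

\noindent\textbf{Proof of Theorem \ref{ds}.} Suppose that a union of components of total degree $d$ spans a projective space of dimension at most $d-1$. Then its $d$ points on $H(x)$ are linearly dependent, and by \eqref{dH} so are the corresponding $dt_i$.

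The components on a cycle of $\G$ have this property. Adding them one at a time, each raises the dimension by at most its degree. The last one meets the previous span twice, and so adds at least one less.

In case (II) all poles have order at most two. By \eqref{ros} with $g$ linear, the components having a double pole at a given point have linearly dependent tangent directions there. If there are just two of them, they are tangent and their union has the above property with $d\leq4$. We may therefore assume that every double pole has valence at least three in $\G$.

All vertices of $\G$ have valence at least two. The components of valence two are the gamma lines and the GIG conics, and each has as many double poles as its degree. Charge the degree of such a component to its double poles. It follows that the total degree of a cycle is at most twice the number of its vertices of valence at least three.

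Suppress the vertices of valence two. We obtain a connected multigraph with $N\geq1$ vertices, all of valence at least three. It has at least $N/2+1$ independent cycles, so $N\leq2m$ by Lemma \ref{poles}. If its shortest cycle has length $\ell$, counting the vertices near a vertex or an edge (the Moore bound) gives $N\geq2^{\ell/2+1}-2$. Thus $\ell\leq2\log_2(m+1)$, and that cycle has total degree at most $4\log_2(m+1)$.

For $m\geq16$ we have $\lfloor4\log_2(m+1)\rfloor\leq m$. A dependence among at most $m$ of the $dt_i$ forces a minor of the Jacobian matrix to vanish.
\epf

Some lower bound on $m$ is necessary, though we do not claim that $16$ is the best. Bayes' rule for a $2\times2$ table,
\begin{equation*}
(x,y,z)\mapsto\Big(u,\ \frac{xy}{u},\ \frac{x(1-y)}{1-u}\Big),\qquad u=xy+(1-x)z,
\end{equation*}
is an irreducible involution of $(0,1)^3$ with no vanishing minor when $y\neq z$. It preserves independence for the beta laws coming from the four-parameter Dirichlet family \cite{GH}.

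\section{A Characterization and the Tests}

Theorem \ref{bound} supplies the converse to any independence property of an irreducible map with $m+1$ parameters. We illustrate this with a cyclic example. Let $m\geq3$, take indices modulo $m$, and put
\begin{equation*}
K_i=\sum_{k=0}^{m-1}\ \prod_{l=0}^{k-1}x_{i+l}\,x_{i+l+1},\qquad
\omega_i=\frac{K_i}{x_{i+1}K_{i+1}},\qquad x\in(0,\infty)^m .
\end{equation*}
Maps of this shape are familiar from birational actions of Weyl groups \cite{Ya}. We have not seen the following statement elsewhere.

\begin{charact}\label{gig}
Let $X_1,\dots,X_m$ be independent, with densities positive a.e.\ on $(0,\infty)$. The statistics $\omega_1(X),\dots,\omega_m(X)$ are independent if and only if
\begin{equation*}
f_i(x)\propto x^{a-1}e^{-\theta_ix-\theta_{i-1}/x},\qquad i=1,\dots,m,
\end{equation*}
for some $a\in\R$ and $\theta_1,\dots,\theta_m>0$. For an i.i.d.\ sample this characterizes the densities proportional to $x^{a-1}e^{-\theta(x+1/x)}$.
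\end{charact}

\pf Let $\Pi=\prod x_i$. From $K_i=1-\Pi^2+x_ix_{i+1}K_{i+1}$ we get
\begin{equation}\label{cyc}
\omega_i+\frac1{\omega_{i+1}}=x_i+\frac1{x_{i+1}},\qquad\prod_i\omega_i=\frac1\Pi .
\end{equation}
Given the $m$ sums in \eqref{cyc}, the point $x$ is determined by $x_1$. The latter is a fixed point, with multiplier $\Pi^{-2}$, of a M\"obius map depending only on the sums. For $\Pi\neq1$ the only solutions are therefore $x$ and $\omega(x)$. Comparing products shows that $\omega(\omega(x))=x$, and by continuity $\omega$ is an involution.

In logarithmic coordinates the map from $x$ to the sums has determinant $\Pi-1/\Pi$. So $\omega$ preserves $\prod dx_i/x_i$. By \eqref{cyc} it takes the stated product laws to laws of the same form with $-a$ in place of $a$.

It remains to check irreducibility, since then the $m+1$ relations \eqref{cyc} span $V$. Let $\mathbf e_*,\mathbf e_1,\dots,\mathbf e_m$ be a basis of $\R^{m+1}$. Differentiating \eqref{cyc} gives $\sum A_i\,d\log x_i=\sum B_i\,d\log\omega_i$, where
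\begin{equation*}
A_i=x_i\mathbf e_i-x_i^{-1}\mathbf e_{i-1}+\mathbf e_*,\qquad
B_i=\omega_i\mathbf e_i-\omega_i^{-1}\mathbf e_{i-1}-\mathbf e_* .
\end{equation*}
Reducibility at a point would give non-empty proper index sets $S,T$ of equal size such that the $A_i$, $i\in S$, lie in the span $W$ of the $B_j$, $j\in T$.

View $i$ as the edge $\{i-1,i\}$ of an $m$-cycle, and delete the coordinate $\mathbf e_*$. The vectors of a proper edge set remain independent. Their annihilator is spanned by positive vectors, one supported on each connected component. So $S$ and $T$ have the same annihilator and the same components. As $m\geq3$, they share an edge $i$, and the annihilator gives $x_i=\omega_i$. Then $2\mathbf e_*=A_i-B_i\in W$, although deletion of $\mathbf e_*$ is injective on $W$. This is a contradiction.
\epf

We now return to testing. Let $I_1=\dots=I_m=I$, and let $X_1,\dots,X_n$ be a sample from a density $f$ positive on $I$. Let $\widehat F_n$ be the $U$-empirical distribution function of $\omega(X_{i_1},\dots,X_{i_m})$, taken over ordered tuples of distinct indices, and let $\widehat F_{n,j}$ be its marginals. The $m$-dimensional version of the statistic of \cite{MO} is
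\begin{equation*}
T_n=\sup_{s\in\R^m}\Big|\widehat F_n(s)-\prod_{j=1}^m\widehat F_{n,j}(s_j)\Big| .
\end{equation*}
By the strong law for $U$-statistics and the continuity of the limiting distribution function, $T_n$ converges almost surely. The limit is zero exactly when $(f,\dots,f)\in\F(\omega)$. For irreducible $\omega$, the null hypothesis tested by $T_n$ among positive densities is therefore an exponential family of finite dimension.

In particular, no irreducible $\omega$, for any $m$, gives such a test for the logistic scale family studied in \cite{MO}. Its log-densities $-2\log\cosh(\lambda x/2)$ are linearly independent modulo constants, because in a finite combination the singularity at $i\pi/\lambda$ for the largest $\lambda$ cannot cancel.

\section{Conclusion}

For smooth irreducible transformations of $m$ variables with positive densities, independence characterizes an exponential family with at most $m+1$ parameters. The maximal cases come from unions of lines and conics, and their laws belong to one short list for all $m$.

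The normal, gamma, beta, GIG, half-line Kummer and real-root generalized beta laws all occur already for $m=2$ (see \cite{SU}). We do not know whether the Kummer form on $(0,1)$ or the generalized beta form with non-real roots occurs. Nor have we determined which admissible curves carry arcs meeting the conditions of the converse in Theorem \ref{main}. Families with fewer than $m+1$ parameters are not classified here. Statistics which do not form a smooth bijection, such as the pair in Fisz's theorem, are outside our setting.

\begin{thebibliography}{99}

\bibitem{ABS} V.~E. Adler, A.~I. Bobenko, Yu.~B. Suris, Geometry of Yang--Baxter maps: pencils of conics and quadrirational mappings, arXiv:math/0307009.

\bibitem{ACGH} E. Arbarello, M. Cornalba, P.~A. Griffiths, J. Harris, \textit{Geometry of Algebraic Curves I}, Springer, 1985.

\bibitem{GH} D. Geiger, D. Heckerman, A characterization of the Dirichlet distribution through global and local parameter independence, \textit{Ann. Statist.} 25 (1997).

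\bibitem{GKZ} I.~M. Gelfand, M.~M. Kapranov, A.~V. Zelevinsky, \textit{Discriminants, Resultants, and Multidimensional Determinants}, Birkh\"auser, 1994.

\bibitem{GL} V.~V. Goldberg, V.~V. Lychagin, Samuelson's webs of maximum rank, arXiv:0910.4749.

\bibitem{Gy} Y. Gyotoku, The independence-preserving property and planar web geometry, arXiv:2607.20646.

\bibitem{GSW} Y. Gyotoku, M. Sasada, J. Weso\l owski, Independence properties for tree beta models, arXiv:2609.15199.

\bibitem{KLR} A.~M. Kagan, Yu.~V. Linnik, C.~R. Rao, \textit{Characterization Problems in Mathematical Statistics}, Wiley, 1973.

\bibitem{KLPW} B. Ko\l odziejek, G. Letac, M. Piccioni, J. Weso\l owski, Probability laws associated to the independence preserving quadrirational Yang--Baxter maps -- the ultimate case, arXiv:2501.17007.

\bibitem{KV} A.~E. Koudou, P. Vallois, Independence properties of the Matsumoto--Yor type, \textit{Bernoulli} 18 (2012), 119--136.

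\bibitem{MW} H. Massam, J. Weso\l owski, The Matsumoto--Yor property on trees, \textit{Bernoulli} 10 (2004).

\bibitem{MO} B. Milo\v sevi\'c, M. Obradovi\'c, Two-dimensional Kolmogorov-type goodness-of-fit tests based on characterizations and their asymptotic efficiencies, arXiv:1505.07415.

\bibitem{Nik} Ya.~Yu. Nikitin, Tests based on characterizations, and their efficiencies: a survey, arXiv:1707.01522.

\bibitem{PP} J.~V. Pereira, L. Pirio, \textit{An Invitation to Web Geometry}, arXiv:1107.0595.

\bibitem{SU} M. Sasada, R. Uozumi, Yang--Baxter maps and independence preserving property, arXiv:2212.00963.

\bibitem{Se} J.-P. Serre, \textit{Algebraic Groups and Class Fields}, Springer, 1988, Chapter IV.

\bibitem{Ya} Y. Yamada, A birational representation of Weyl group, combinatorial $R$-matrix and discrete Toda equation, in \textit{Physics and Combinatorics 2000}, World Scientific, 2001.

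\end{thebibliography}

\end{document}
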